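# LONG RUN EXPONENTIAL BELLMAN EQUATIONS FOR LINEAR CONVEX PROBLEMS: A SCALAR SOLVABILITY CRITERION AND ITS FAILURE IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete time linear systems with an invertible control coefficient, symmetric i.i.d. noise and even, strictly convex costs are considered under a long run exponential functional. In dimension one the Bellman equation is shown to have a solution bounded from below if and only if the optimal cost is finite. This criterion fails in every dimension $d\ge2$ and for every nonzero state matrix. The counterexamples have standard Gaussian noise, a quadratic control cost and a strongly convex state cost whose Hessian is arbitrarily close to a constant matrix. A linear feedback is optimal and has finite cost, yet the Bellman equation has no solution bounded from below for any value of its constant. The examples lie at the largest risk parameter with finite optimal cost.

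2020 *Mathematics Subject Classification*: Primary 93E20; Secondary 90C40, 60J05.

*Key words and phrases*: linear convex control, risk sensitive cost, multiplicative Bellman equation, counterexample.

**1. Introduction.** The subject of this paper is the controlled system in $\mathbb R^d$

$$x_{n+1}=Ax_n+u_n+W_{n+1},\tag{1}$$

where $W,W_1,W_2,\dots$ are i.i.d. with a symmetric law and the strategy $V=(u_n)$ is adapted to the noise. Two nonnegative, even, strictly convex functions $f,g$ on $\mathbb R^d$, called *costs*, define the functional

$$J_x(V)=\limsup_{n\to\infty}\frac1n\ln E_x\Big[\exp\sum_{t=0}^{n-1}\big(f(x_t)+g(u_t)\big)\Big].\tag{2}$$

An invertible matrix in front of the control and a positive risk parameter can be absorbed into the costs. The value $\Lambda=\inf_VJ_x(V)$ does not depend on $x$, because $u_0$ can compensate for a change of $x$. Put

$$Mv(z)=\ln E\big[e^{v(z+W)}\big],\qquad Tv(x)=f(x)+\inf_z\big[g(z-Ax)+Mv(z)\big].\tag{3}$$

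The Bellman equation is

$$v+\lambda=Tv.\tag{4}$$

Throughout, a *solution* is a pair $(\lambda,v)$ satisfying (4), where $\lambda\in\mathbb R$ and $v$ is a real Borel function bounded from below. Every finite convex even function is in this class. A *supersolution* is a pair of the same kind with $v+\lambda\ge Tv$.

Duncan, Pasik-Duncan and Stettner [6, Theorem 8.1] solve (4) for $d=1$ under two integrability hypotheses. The first concerns the discounted exponential cost of the zero control. In the present normalization the second amounts to

$$E\big[e^{\gamma h(W)}\big]<\infty,\qquad h(x):=f(x)+g(Ax),\tag{5}$$

for some $\gamma>1$. They point out that their method relies on features of scalar control. This raises two questions: how much of the integrability is needed, and whether the dimension matters for the result or only for the method.

For $d=1$ it is shown below that both hypotheses can be replaced by the necessary condition $\Lambda<\infty$, and that one can take $\lambda=\Lambda$ (Theorem 3.2). The main result is that this improvement stops at dimension one. For every $d\ge2$, every $A\ne0$ and standard Gaussian noise there are costs with $\Lambda<\infty$ for which (4) has no solution (Theorem 5.3). For instance, (1) may consist of two independent copies of one scalar system, coupled only through the costs. The examples differ from a linear exponential quadratic Gaussian problem [9] by a state cost term of logarithmic size. They can be made to satisfy (5) with any prescribed $\gamma\in(0,1)$, whereas for this noise any $\gamma>1$ gives a solution in all dimensions (Corollary 2.4).

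For general Markov models, equations of type (4) have been solved under ergodicity or Lyapunov hypotheses, see e.g. [5] and [2]. Under weaker hypotheses Hernández-Hernández and Marcus [8] and Jaśkiewicz [10] obtain supersolutions. Section 2 specializes their vanishing discount method. Unsolvable equations are known for finite chains with transient states ([3], [10, Section 5]), and Pitera and Stettner [11] show that mixing does not guarantee bounded solutions. In contrast, for nondegenerate diffusions with compact action set and inf-compact cost, a finite optimal stationary cost already gives a solution [1]. Thus the examples below, although the noise is nondegenerate Gaussian and the costs are coercive, behave differently from such diffusions.

The last step of the construction uses a classical mechanism: an irreducible kernel of renewal type may lack a positive eigenvector (see Derman [4], Harris [7] and Pruitt [12]). The new point is that convexity excludes this mechanism for (1) on the line, while in higher dimensions the controller can be forced into it.

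**2. Vanishing discount and supersolutions.** Subtracting constants from the costs shifts $\Lambda$ and $\lambda$ by the same amount. In this section and the next it is therefore assumed that $f(0)=g(0)=0$. Note that $g(u)\to\infty$ as $|u|\to\infty$, and that $T$ is monotone and commutes with the addition of constants.

The following verification argument is used repeatedly. Suppose that $v$ is bounded from below and that a Borel feedback $\hat u$ satisfies

$$f(x)+g(\hat u(x))+Mv(Ax+\hat u(x))\le v(x)+\lambda\quad\text{for all }x.\tag{6}$$

Successive conditioning gives $E_x[\exp\{\sum_{t<n}(f(x_t)+g(u_t))+v(x_n)\}]\le e^{v(x)+n\lambda}$. Hence $J_x(\hat u)\le\lambda$.

LEMMA 2.1. *Let $v:\mathbb R^d\to[0,\infty)$ be convex and even. Then $Mv:\mathbb R^d\to[0,\infty]$ is convex, even and lower semicontinuous. If $Mv(0)=\infty$, then $Tv\equiv\infty$. Otherwise $Tv$ is convex and even,*

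$$Tv(0)=Mv(0),\qquad f\le Tv-Tv(0)\le h,\tag{7}$$

*and the infimum in (3) is attained at a unique point, which depends continuously on $x$.*

*Proof.* The properties of $Mv$ follow from Hölder's inequality (as in [6, Lemma 6.1]), the symmetry of $W$ and Fatou's lemma. In particular $Mv$ is smallest at $0$. This fact and the choice $z=0$ in (3) give (7). The expression minimized in (3) is jointly convex and even in $(x,z)$, so $Tv$ is convex and even. In $z$ this expression is lower semicontinuous, coercive and strictly convex on its domain. The minimizer is thus unique. It is locally bounded in $x$ and has a closed graph, so it is continuous. ■

LEMMA 2.2. *If nonnegative finite convex even functions $\varphi_k$ converge locally uniformly to $\varphi$, then $T\varphi\le\liminf_kT\varphi_k$.*

*Proof.* Fix $x$ and pass to a subsequence realizing the lower limit, which may be assumed finite. The minimizers $z_k$ are bounded, so along a further subsequence $z_k\to z$. By Fatou's lemma $M\varphi(z)\le\liminf_k M\varphi_k(z_k)$, and the claim follows. ■

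For $\beta\in(0,1)$ define

$$w^\beta_0=0,\qquad w^\beta_{n+1}=T(\beta w^\beta_n).\tag{8}$$

PROPOSITION 2.3. *Assume that $\Lambda<\infty$. Then $w_n^\beta$ increases to a finite convex even function $w^\beta$. There is a sequence $\beta_k\uparrow1$ such that $v_k=w^{\beta_k}-w^{\beta_k}(0)$, $\varphi_k=\beta_kv_k$ and $\lambda_k=(1-\beta_k)w^{\beta_k}(0)$ satisfy*

$$v_k+\lambda_k=T\varphi_k,\qquad f\le v_k\le h,\qquad\lambda_k\to\Lambda,\tag{9}$$

*and $v_k$ converges locally uniformly to a convex even function $v$. The pair $(\Lambda,v)$ is a supersolution, and the minimizer in $Tv$ defines an optimal feedback.*

*Proof.* Let $w_n=T^n0$. Backward conditioning shows that $e^{w_n(x)}$ does not exceed the expectation in (2) for any strategy. Hence every $w_n$ is finite and $\limsup_n w_n(0)/n\le\Lambda$.

The functions $w_n^\beta\le w_n$ are convex, even and nondecreasing in $n$. Since $\beta w^\beta_n\le w^\beta_n-(1-\beta)w^\beta_n(0)$, induction gives

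$$0\le w_n^\beta\le w_n-(1-\beta)\sum_{j<n}w_j^\beta(0).$$

Evaluating at $0$ and dividing by $n$ yields $(1-\beta)\lim_nw^\beta_n(0)\le\Lambda$. By (7) the limit $w^\beta$ is finite, so the convergence is locally uniform. Monotonicity and Lemma 2.2 give $w^\beta=T(\beta w^\beta)$. This proves the first two relations in (9).

A locally bounded family of convex functions is relatively compact for locally uniform convergence. So $\beta_k$ can be chosen with $v_k\to v$ and $\lambda_k\to\lambda\le\Lambda$. By Lemma 2.2, $Tv\le v+\lambda$. The minimizer in $Tv$ defines a feedback satisfying (6). Therefore $\lambda=\Lambda$ and this feedback is optimal. ■

COROLLARY 2.4. *In any dimension, the pair $(\Lambda,v)$ solves (4) in each of the following cases:*

(a) *$A=0$ and $\Lambda<\infty$;*

(b) *$W$ is standard Gaussian and (5) holds for some $\gamma>1$.*

*Proof.* In case (a), $h=f$, so $\varphi_k=\beta_kf$ increases to $v=f$. In case (b), Hölder's inequality gives
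$$e^{Mh(z)}=E\big[e^{h(W)+z\cdot W-|z|^2/2}\big]<\infty\quad\text{for all }z,$$
and the feedback $u=-Ax$ shows that $\Lambda\le Mh(0)<\infty$. By monotone or dominated convergence, $M\varphi_k\to Mv$ pointwise in both cases. Passing to the limit in $v_k(x)+\lambda_k\le f(x)+g(z-Ax)+M\varphi_k(z)$ gives $v+\Lambda\le Tv$. ■

**3. The scalar problem.** Let $d=1$, $A\neq0$ and $\Lambda<\infty$. On even functions $T$ does not change when $A$ is replaced by $a=|A|>0$, so this replacement is made.

Without (5), part of the expectation defining $M\varphi_k$ might escape to infinity. The next lemma shows that on the line such an escape would make $v$ large enough to dominate the approximating functions.

LEMMA 3.1. *Along a subsequence, $M\varphi_k(\theta z)\to Mv(\theta z)$ whenever $Mv(z)<\infty$ and $0\le\theta<1$.*

*Proof.* The functions $M\varphi_k$ are even and nondecreasing on $[0,\infty)$. By Helly's theorem a subsequence converges pointwise to a function $G$ with values in $[0,\infty]$. Here $G\ge G(0)=\Lambda$ by (7) and (9), and $G\ge Mv$ by Fatou's lemma.

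For fixed $x$ the minimizers $z_k$ in $T\varphi_k(x)$ are bounded. Let $\bar z=\bar z(x)$ be a limit point. For $\theta<1$ one has $|z_k|\ge\theta|\bar z|$ eventually along the corresponding subsequence. So (9) gives

$$v(x)+\Lambda\ge f(x)+g(\bar z-ax)+G(\theta\bar z),\qquad0\le\theta<1.\tag{10}$$

Put $z^*=\sup\{z\ge0:G(z)<\infty\}$.

*Case 1: $z^*<\infty$.* By (10), $|\bar z|\le z^*$, and therefore

$$v(x)\ge f(x)+g(ax-z^*)\quad\text{for }x\ge z^*/a.\tag{11}$$

Let $\epsilon=0$ if $z^*=0$, and let $\epsilon\in(0,z^*/a]$ be arbitrary otherwise. In either case $G(z^*-a\epsilon)<\infty$. Use the point $z^*-a\epsilon$ in $T\varphi_k$ and then apply (11). For large $k$ and all $x\ge z^*/a$ this gives

$$v_k(x)\le f(x)+g(a(x+\epsilon)-z^*)+C\le v(x+\epsilon)+C.$$

Since $v_k$ is even and $v_k\le h$, it follows that for large $k$

$$e^{\varphi_k(x)}\le C'\big(e^{v(x+\epsilon)}+e^{v(x-\epsilon)}\big),\qquad x\in\mathbb R.$$

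Dominated convergence proves the claim, provided that $\epsilon$ can be chosen with $Mv(\theta|z|+\epsilon)<\infty$. For $z^*=0$ this is immediate. For $z^*>0$ and $z\ne0$, take $\epsilon\le(1-\theta)|z|$. For $z^*>0$ and $z=0$, take $\epsilon<z^*$ and use $Mv\le G$.

*Case 2: $z^*=\infty$.* Now $G$ and $Mv$ are finite everywhere. Suppose that $2c:=e^{G(z)}-e^{Mv(z)}>0$ for some $z\ge0$. The convergence $\varphi_k\to v$ is locally uniform, $W$ is symmetric, and $\varphi_k(z+w)\ge\varphi_k(z-w)$ for $w\ge0$. Hence for every $L>0$

$$\liminf_kE\big[e^{\varphi_k(z+W)}\mathbf 1_{\{W>L\}}\big]\ge c.$$

By convexity, $\varphi_k(z+t+w)\ge\varphi_k(z+w)+t\varphi_k(L)/L$ for $w>L$ and $t\ge0$. Thus $G(z+t)\ge\ln c+t\,v(L)/L$. Letting $L\to\infty$ shows that $\sigma=\lim_{L\to\infty}v(L)/L$ is finite and that $G(t)\ge\sigma|t|-C$ for all real $t$. Then (10) gives

$$\bar h(x):=f(x)+\inf_t\big[g(t-ax)+\sigma|t|\big]\le v(x)+C'\le\sigma|x|+C'.\tag{12}$$

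Next, $w^\beta_n-w^\beta_n(0)\le\bar h$ for all $\beta$ and $n$. This is clear for $n=0$. If it holds for $n$, then by (12) the convex function $w_n^\beta$ is Lipschitz with constant $\sigma$. Hence $M(\beta w_n^\beta)(t)\le M(\beta w^\beta_n)(0)+\sigma|t|$, and (8) gives the bound for $n+1$.

Consequently $\varphi_k\le\bar h\le v+C'$. Dominated convergence yields $G(z)=Mv(z)$, a contradiction. So $G=Mv$. ■

THEOREM 3.2. *Let $d=1$, let $W$ have any symmetric law and let $f,g$ be any costs. Then (4) has a solution if and only if $\Lambda<\infty$. In that case there is a solution $(\Lambda,v)$ with $v$ convex and even and $0\le v\le h$, and its selector is an optimal feedback.*

*Proof.* Let $\Lambda<\infty$. By Corollary 2.4 it may be assumed that $A\ne0$. Take $v$ from Proposition 2.3. If $Mv(z)<\infty$ and $0\le\theta<1$, then (9) and Lemma 3.1 give

$$v(x)+\Lambda\le f(x)+g(\theta z-ax)+Mv(\theta z)\le f(x)+g(\theta z-ax)+Mv(z).$$

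Let $\theta\to1$ and minimize over $z$. This gives $v+\Lambda\le Tv$. The opposite inequality and the optimality of the selector are in Proposition 2.3.

Conversely, let $(\lambda,v)$ be a solution. Adding a constant, assume $v\ge0$. Let $\tilde v$ be the largest convex even function below $v$. Since $T\tilde v-\lambda\le v$, Lemma 2.1 shows that $T\tilde v-\lambda$ is finite, convex and even. Hence $T\tilde v-\lambda\le\tilde v$. The selector of $\tilde v$ satisfies (6), so $\Lambda\le\lambda$. ■

**4. A multidimensional model.** From now on $d\ge2$, $A\ne0$, $W$ is standard Gaussian and $\varepsilon\in(0,1/8]$ is fixed. The letters $c,C$ denote positive constants that may change from line to line.

The state cost will cancel the Gaussian density in $d-1$ directions. This forces the controller to center the next state in those directions. What remains is a scalar kernel made of a contraction by a factor $\rho$ and of long jumps. Jumps of size about $\rho^{-m}$ are forgotten after $m$ steps and have total weight about $\delta\rho^{-m}m^{-2}$. They impose the growth factor $1/\rho$, but for small $\delta$ they are too light to support an eigenfunction.

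*The control cost.* Choose $\xi$ with $A^\top\xi\ne0$. Choose a unit vector $e$ with $e\cdot\xi>0$ that is neither parallel nor orthogonal to $A^\top\xi$. Use orthonormal coordinates $x=(s,y)\in\mathbb R^{d-1}\times\mathbb R$ in which $e$ is the last basis vector and $A^\top\xi$ lies in the span of the first and last basis vectors. The matrix
$$R=\frac{\xi\xi^\top}{e\cdot\xi}+\mathrm{Id}-ee^\top$$
is positive definite and $Re=\xi$. For $\nu>0$ put

$$g(u)=\tfrac\nu2\,u\cdot Ru,\qquad\kappa=1+\nu\,e\cdot\xi,\qquad\ell(x)=\tfrac\nu\kappa\,\xi\cdot Ax=\alpha_1s_1+\alpha_2y.$$

By the choice of $e$, both $\alpha_1$ and $\alpha_2$ are nonzero. Completing the square gives, for real $z$,

$$g(ze-Ax)+\tfrac12z^2=q(x)+\tfrac\kappa2(z-\ell(x))^2,\tag{13}$$

where $q$ is a quadratic form with $0\le q(x)\le g(Ax)$. Define the linear feedback $\hat u(x)=\ell(x)e-Ax$. Fix $\nu$ so small that for all $x$

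$$g(Ax)\le\tfrac\varepsilon2|x|^2,\qquad|\ell(x)|\le\tfrac15|x|,\qquad|\nabla g(\hat u(x))|\le\tfrac15|x|.\tag{14}$$

Then $\rho:=2|\alpha_2|\in(0,2/5]$.

The variable of minimization in (3) is now written as $(\zeta,z)\in\mathbb R^{d-1}\times\mathbb R$. Let
$$D(x;\zeta,z)=g((\zeta,z)-Ax)+\tfrac12z^2-q(x).$$
By (13), the last coordinate of $\nabla g(\hat u(x))$ is $-\ell(x)$. Hence (13), (14) and the tangent inequality for $g$ at $\hat u(x)$ give

$$D(x;0,z)=\tfrac\kappa2(z-\ell(x))^2,\qquad D(x;\zeta,z)\ge\tfrac12(z-\ell(x))^2-\tfrac15|x||\zeta|.\tag{15}$$

*The state cost.* For $\eta,\delta\in(0,1]$ put $\langle t\rangle=(1+\eta^2t^2)^{1/2}$, $b(t)=(1+\ln\langle t\rangle)^{-2}$ and

$$p(s,y)=\Big(\langle s_1\rangle^{-4}+\delta\,b(s_1)\langle y\rangle^{-2}\Big)\prod_{i=2}^{d-1}\langle s_i\rangle^{-4},\tag{16}$$

$$f=f_0+\ln p,\qquad f_0(x)=\tfrac12|s|^2+\tfrac14y^2-q(x).\tag{17}$$

The functions $\ln\langle t\rangle$ and $\ln b(t)$ have first derivatives $O(\eta)$ and second derivatives $O(\eta^2)$, uniformly in $t$. For smooth $U_1,U_2$ and $\vartheta=e^{U_1}/(e^{U_1}+e^{U_2})$ one has

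$$\nabla^2\ln(e^{U_1}+e^{U_2})=\vartheta\nabla^2U_1+(1-\vartheta)\nabla^2U_2+\vartheta(1-\vartheta)(\nabla U_1-\nabla U_2)^{\otimes2}.$$

So $\eta$ can be fixed, independently of $\delta$, such that

$$|\nabla\ln p|\le\varepsilon,\qquad\|\nabla^2\ln p\|\le\varepsilon.\tag{18}$$

Then $\nabla^2f\ge(\frac12-2\varepsilon)\mathrm{Id}\ge\frac14\mathrm{Id}$. Also $f$ is even and $f(0)>0$, so $f$ is a cost. Only $\delta$ remains to be chosen.

*A change of unknown.* Write $v=f+q+\ln F$ with $F>0$, that is, $e^v=e^{|s|^2/2+y^2/4}pF$. Let $Y_z=2z+\sqrt2N$, where $N$ is standard normal. Put $m_0=\int\langle t\rangle^{-4}dt$ and

$$KF(\zeta,z)=m_0^{1-d}e^{-|\zeta|^2/2}\,E\int_{\mathbb R^{d-1}}e^{\zeta\cdot s}\,p(s,Y_z)F(s,Y_z)\,ds.\tag{19}$$

Since $\frac14y^2-\frac12(y-z)^2=\frac12z^2-\frac14(y-2z)^2$, it follows that

$$e^{Mv(\zeta,z)}=c_0\,e^{z^2/2}KF(\zeta,z),\qquad c_0=\sqrt2\,\big(m_0/\sqrt{2\pi}\big)^{d-1}.\tag{20}$$

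With $r=e^\lambda/c_0$, the inequality $v+\lambda\ge Tv$ therefore becomes

$$rF(x)\ge\inf_{\zeta,z}e^{D(x;\zeta,z)}KF(\zeta,z),\tag{21}$$

and (4) corresponds to equality in (21).

Let $S=(S_1,\dots,S_{d-1})$ be independent of $N$ and have independent coordinates with density $\langle t\rangle^{-4}/m_0$. These coordinates have mean zero and finite variance. If $F=\Phi\circ\ell$, then

$$KF(0,z)=P\Phi(z)+\delta\,Q\Phi(z),\tag{22}$$

where

$$P\Phi(z)=E\big[\Phi(\alpha_1S_1+\alpha_2Y_z)\big],\qquad Q\Phi(z)=\frac1{m_0}E\Big[\langle Y_z\rangle^{-2}\int b(t)\Phi(\alpha_1t+\alpha_2Y_z)\,dt\Big].$$

Finally, put

$$I(\Phi)=\int b(t)\Phi(t)\,dt,\qquad\psi(z)=\langle z\rangle^{-3/2},\qquad\Psi=\sum_{j\ge0}\rho^{j+1}P^j\psi.$$

The function $\Psi$ is bounded, $\Psi\ge\rho\psi$, and $P\Psi+\psi=\Psi/\rho$. None of $P,Q,I,\Psi$ depends on $\delta$.

LEMMA 4.1. *One has $I(\Psi)<\infty$. Moreover, there is a constant $C_1$ such that for every Borel $\Phi\ge0$:*

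(a) *$Q\Phi\le C_1I(\Phi)\psi$;*

(b) *if $Q\Phi$ is finite at one point, then $I(\Phi)<\infty$;*

(c) *if $I(\Phi)<\infty$, then $\sup_{m\ge1}P^m\Phi(z)<\infty$ for each $z$.*

*Proof.* The inequality $\langle t+t'\rangle\le2\langle t\rangle\langle t'\rangle$ implies

$$\tfrac14b(t)b(t')\le b(t+t')\le\frac{4b(t)}{b(t')},\qquad\psi(t+t')\le3\psi(t)\langle t'\rangle^{3/2}.\tag{23}$$

Multiplying the argument by a fixed nonzero number changes $b$ and $\psi$ only by factors bounded above and away from zero. The substitution $w=\alpha_1t+\alpha_2y$ thus gives

$$c\,b(y)I(\Phi)\le\int b(t)\Phi(\alpha_1t+\alpha_2y)\,dt\le\frac{C\,I(\Phi)}{b(y)}.\tag{24}$$

The left inequality proves (b). The right one proves (a), since $\langle y\rangle^{-2}/b(y)\le C\psi(y)$ and $E[\psi(Y_z)]\le C\psi(z)$ by (23).

The operator $P$ is the transition operator of a stable autoregression. Thus

$$P^j\Phi(z)=E\big[\Phi((2\alpha_2)^jz+X_j)\big],\qquad\sup_jE[X_j^2]<\infty,\tag{25}$$

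with $X_j$ not depending on $z$. From $\langle t\rangle^{-4}\le b(t)$, $1/b(y)\le C\langle y\rangle$ and (24) one gets $P\Phi(z)\le CI(\Phi)\langle z\rangle$. Together with (25) this proves (c).

By (23) and (25), $P^j\psi(z)\le C\psi(\rho^jz)$ uniformly in $j$. Splitting the integral at $|t|=\rho^{-j/2}$ gives

$$\int b(t)\psi(\rho^jt)\,dt\le2\rho^{-j/2}+b(\rho^{-j/2})\,\rho^{-j}\int\psi\le\frac{C\rho^{-j}}{(j+1)^2}.$$

Multiplying by $\rho^{j+1}$ and summing shows that $I(\Psi)<\infty$. ■

The construction is completed by fixing $\delta\in(0,1]$ with

$$\delta\,C_1I(\Psi)<1.\tag{26}$$

COROLLARY 4.2. *The linear feedback $\hat u$ satisfies $J_x(\hat u)\le\ln(c_0/\rho)$ for all $x$.*

*Proof.* Let $v=f+q+\ln(\Psi\circ\ell)$. It is bounded from below, because $f$ grows quadratically and $\Psi\ge\rho\psi$. By Lemma 4.1(a) and (26), $P\Psi+\delta Q\Psi\le P\Psi+\psi=\Psi/\rho$. Since $Ax+\hat u(x)=(0,\ell(x))$, relations (13), (20) and (22) give (6) with $\lambda=\ln(c_0/\rho)$. ■

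**5. Nonexistence of solutions.** In the next two lemmas $(\lambda,v)$ is an arbitrary supersolution for the model of Section 4, and $F,r$ are as in (21). Neither convexity nor evenness of $v$ is assumed. Constants may depend on the supersolution. The first lemma shows that the controller has to choose $\zeta=0$.

LEMMA 5.1. *There is $C$ such that $F(x)\ge\exp(-C\ln^2(2+|x|))$. Consequently $KF(\zeta,z)=\infty$ whenever $\zeta\ne0$.*

*Proof.* Since $v+\lambda\ge Tv\ge f+\inf v$, one has $F\ge ce^{-q}\ge ce^{-|x|^2/16}$. Suppose that

$$F(x)\ge Be^{-t|x|^2}\quad\text{for all }x,\tag{27}$$

where $0<t\le1/16$. From $\langle s_i\rangle^2\le(2/t)e^{ts_i^2/2}$ it follows that $p(s,y)\ge(t/2)^{2d}e^{-t|s|^2}$. Furthermore

$$\int e^{\zeta\cdot s-2t|s|^2}ds\ge e^{|\zeta|^2/(8t)},\qquad E\big[e^{-tY_z^2}\big]\ge e^{-t(4z^2+2)},\qquad\frac1{8t}-\frac12\ge\frac1{16t}.$$

Inserting these bounds into (19) gives

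$$KF(\zeta,z)\ge cBt^{2d}\exp\Big(\frac{|\zeta|^2}{16t}-4tz^2\Big),\tag{28}$$

with $c$ independent of $B$ and $t$. Now

$$\frac{|\zeta|^2}{16t}-\frac{|x||\zeta|}5\ge-\frac{4t}{25}|x|^2,\qquad\frac{(z-\ell(x))^2}2-4tz^2\ge-8t\,\ell(x)^2\ge-\frac{8t}{25}|x|^2.$$

The second estimate uses $z^2\le2(z-\ell(x))^2+2\ell(x)^2$, $t\le1/16$ and (14). As $12/25<1/2$, relations (15), (21) and (28) show that (27) holds with $(B,t)$ replaced by $(cr^{-1}Bt^{2d},\,t/2)$.

Iterating from $t=1/16$ yields

$$F(x)\ge\exp\big(-C(m+1)^2-2^{-m}|x|^2\big),\qquad m=0,1,\dots$$

The choice $m=\lceil2\log_2(2+|x|)\rceil$ proves the first assertion. So $pF$ decays more slowly than any exponential, and the integral in (19) diverges for $\zeta\ne0$. ■

Put $H(z)=KF(0,z)$. By Lemma 5.1 and (15), inequality (21) reduces to

$$rF(x)\ge\inf_ze^{\kappa(z-\ell(x))^2/2}H(z),\tag{29}$$

again with equality for a solution. In particular $H(z_0)<\infty$ for some $z_0$.

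LEMMA 5.2. *Every supersolution satisfies $r\ge1/\rho$, that is, $\lambda\ge\ln(c_0/\rho)$.*

*Proof.* Suppose that $H(z)\ge Be^{-\tau z^2}$ for all $z$, where $0<\tau\le1/4$. Since $\kappa\ge1$, minimization in (29) gives

$$F(x)\ge\frac Br\exp\Big(-\frac{\tau\,\ell(x)^2}{1-2\tau}\Big).\tag{30}$$

Keep only the first term of (16) and apply Jensen's inequality. With $\sigma_0^2=\alpha_1^2E[S_1^2]+2\alpha_2^2$ the result is

$$H(z)\ge E[F(S,Y_z)]\ge\frac Br\exp\Big(-\frac{\tau(\rho^2z^2+\sigma_0^2)}{1-2\tau}\Big).$$

By (28) with $t=1/16$, this step can be started at $\tau_0=1/4$. It then gives $H(z)\ge B_me^{-\tau_mz^2}$, where

$$\tau_{m+1}^{-1}=\rho^{-2}(\tau_m^{-1}-2),\qquad B_{m+1}=r^{-1}e^{-2\tau_m\sigma_0^2}B_m.$$

Since $\rho^{-2}>3$, induction shows that $\tau_m^{-1}\ge3+\rho^{-2m}$. Thus $\tau_m\le1/4$ at every step and $\sum_m\tau_m<\infty$. Hence $B_m\ge cr^{-m}$, and by (30)

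$$F(x)\ge c\,r^{-m}\exp\big(-2\rho^{2m}\ell(x)^2\big),\qquad m=0,1,\dots$$

Consider the box on which $|s_1|\le\rho^{-m}$ and all other coordinates lie in $[-1,1]$. On it $F\ge cr^{-m}$, and the second term of (16) gives $p\ge c(m+1)^{-2}$. Restricting (19) to this box yields

$$\infty>H(z_0)\ge\frac{c\,(r\rho)^{-m}}{(m+1)^2},$$

with $c$ independent of $m$. Therefore $r\rho\ge1$. ■

THEOREM 5.3. *Let $d\ge2$, $A\ne0$, $\varepsilon\in(0,1/8]$, and let $W$ be standard Gaussian. There are a positive definite quadratic form $g$ and an even, nonnegative, real analytic function $f$ with $\nabla^2f\ge\frac14\mathrm{Id}$ such that:*

(i) *for some positive definite quadratic form $f_0$, the difference $f-f_0$ is $O(\ln(2+|x|))$, and its gradient and Hessian are bounded in norm by $\varepsilon$;*

(ii) *condition (5) holds with $\gamma=1-\varepsilon$;*

(iii) *$\Lambda$ is finite and is attained by a linear feedback;*

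(iv) *no $\lambda\in\mathbb R$ and no real Borel function $v$ bounded from below satisfy (4).*

*Proof.* Take the costs of Section 4. Assertion (i) follows from (16)–(18). By (14) and $p\le2$ one has $h(x)\le\frac12(1+\varepsilon)|x|^2+\ln2$, which gives (ii).

By Corollary 4.2, $\Lambda\le\ln(c_0/\rho)$. Proposition 2.3 then provides a supersolution with constant $\Lambda$, and Lemma 5.2 gives the opposite inequality. So $\Lambda=\ln(c_0/\rho)=J_x(\hat u)$, which is (iii).

To prove (iv), suppose that $(\lambda,v)$ is a solution. Equality in (29) shows that $F=\Phi\circ\ell$, where

$$\Phi(w)=r^{-1}\inf_ze^{\kappa(z-w)^2/2}H(z).\tag{31}$$

The function $\Phi$ is upper semicontinuous. It is positive and finite because $F$ is and $\ell$ maps onto $\mathbb R$. By (22), $H=P\Phi+\delta Q\Phi$. Since $H(z_0)<\infty$, Lemma 4.1(b) gives $0<I(\Phi)<\infty$.

Take $z=w$ in (31) and apply Lemmas 5.2 and 4.1(a). This gives

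$$\Phi\le\rho P\Phi+\rho\,\delta C_1I(\Phi)\psi.$$

Iterating,

$$\Phi\le\rho^mP^m\Phi+\delta C_1I(\Phi)\Psi,\qquad m\ge1.$$

By Lemma 4.1(c) the first term tends to zero pointwise. Hence $\Phi\le\delta C_1I(\Phi)\Psi$. Integrating against $b$ and using (26),

$$I(\Phi)\le\delta C_1I(\Psi)\,I(\Phi)<I(\Phi),$$

which is impossible. ■

Theorem 3.2, Corollary 2.4(a) and Theorem 5.3 together give the following classification.

COROLLARY 5.4. *Let $W$ be standard Gaussian. Equation (4) has a solution for every pair of costs with $\Lambda<\infty$ if and only if $d=1$ or $A=0$.*

REMARK 5.5. In the examples, the costs $\gamma f,\gamma g$ have infinite optimal value for every $\gamma>1$. Otherwise Proposition 2.3 would give a supersolution $(\lambda',v')$ for these costs. By Jensen's inequality $M(v'/\gamma)\le Mv'/\gamma$, so $(\lambda'/\gamma,v'/\gamma)$ would be a supersolution for $f,g$. Lemma 5.1 would then give
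$$v'(x)\ge\gamma\big(\tfrac12|s|^2+\tfrac14y^2\big)-C\ln^2(2+|x|),$$
and so $Mv'\equiv\infty$, a contradiction. The failure thus occurs at the largest risk parameter with finite value. On the line such an endpoint is covered by Theorem 3.2.

REMARK 5.6. For standard Gaussian noise, $d\ge2$ and $A\ne0$, the threshold exponent in (5) is $1$. Every $\gamma>1$ guarantees a solution. No fixed $\gamma<1$ does, even together with $\Lambda<\infty$. Whether $\gamma=1$ suffices when $d\ge2$ is not decided here.
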